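\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Overlap in Online Crowdsensing Scheduling:\\ A Tight $\Theta(1/\log k)$ Loss Against the Best Fixed Price in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowdsensing owner who hires users as they arrive must learn what to pay while already spending its budget. In the Mobile Crowdsensing Scheduling (MCS) problem of Han, Zhang and Luo, users arrive in random order, their available periods may overlap, and a time unit sensed twice counts once. We determine how well a price can be learned in this model when the optimal revenue is at least $k$ times the value of any one user's period. We prove that every online algorithm, truthful or not, loses an $\Omega(1/\log k)$ fraction of the revenue of the best fixed price on some such instance. We match this bound with a budget-feasible mechanism that knows $k$ and is truthful in both costs and periods, provided that users cannot choose when they arrive. If at most $\Delta$ users offer any one time unit of a task, for a known constant $\Delta\ge2$, the optimal loss is $k^{-1/\Delta}$ up to logarithmic factors. A variant of the mechanism earns a $1-1/e-O(1/\log k)$ fraction of the optimal revenue in expectation.
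\end{abstract}

\section{Introduction}\label{sec:intro}
Mobile crowdsensing pays people to collect data with their own devices. Each person is available for a limited period, and many are available at the same moments. Han, Zhang and Luo~\cite{HZL} model this by the Mobile Crowdsensing Scheduling (MCS) problem, in which an \emph{owner} with a budget buys sensing time from \emph{users} with private costs and private available periods.

The main branch of their online mechanism rejects about half of the users, computes one price per unit of sensing value from their bids, and offers that price to the rest. When no user's period is worth more than $1/150$ of the optimum, their analysis gives this branch $1/150$ of the optimum with probability at least $0.983$~\cite[Algorithm~5 and Lemma~6]{HZL}. They assume that periods are reported honestly in the online setting, and leave strategic periods open.

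How much better can a price be learned? Let $k$ measure the size of the market. In the multiple-choice secretary problem with $k$ choices, a threshold can be learned with a relative loss of $O(k^{-1/2})$~\cite{Kle}, and one might expect the same for MCS. However, the right price in MCS depends on how many \emph{distinct} time units will be offered. A short prefix of the bids may look the same whether the time units are offered by few users each or by many. We show that this makes the loss decay only logarithmically, and we find the exact order. Our contributions, all for random arrival order and markets of size $k$, are as follows.
\begin{itemize}
\item Every online algorithm has worst-case loss $\Omega(1/\log k)$ against the best fixed price. This holds with two tasks, $O(k)$ users, periods of at most one time unit, and equal, known costs.
\item Mechanisms that reject a sample and then commit to one price, as in~\cite{HZL}, have the larger worst-case loss $\Omega(\log\log k/\log k)$.
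\item Given $k$, a mechanism that keeps revising its price loses only $O(1/\log k)$ and is truthful in costs and periods. With a different price distribution it earns $1-1/e-O(1/\log k)$ of the optimum. The constant $1-1/e$ cannot be improved even offline~\cite{AGN}.
\item If the number of users offering a time unit of a task is at most a known constant $\Delta\ge2$, the optimal loss is $k^{-1/\Delta}$ up to logarithmic factors.
\end{itemize}

Sec.~\ref{sec:model} gives the model and the main theorem, and Sec.~\ref{sec:lower} proves the lower bounds. Sec.~\ref{sec:offline} analyzes the offline prices that the mechanism of Sec.~\ref{sec:online} learns. Sec.~\ref{sec:rw} discusses related work, including the statistical tools we borrow, and Sec.~\ref{sec:con} concludes. Theorems are proved in the main text and lemmas in the Appendix.

\section{Modeling and Problem Formulation}\label{sec:model}
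\subsection{The Online Scheduling Problem}
The owner announces a set of tasks and a budget $G>0$. A \emph{slot} $s$ is one time unit of one task. Its value $u_s>0$ depends only on the task, and $u(O)$ denotes the total value of a set $O$ of slots. There are $n$ users. User $A_i$ can perform one task, whose slots have value $\mu_i$. The user has a private cost $d_i\ge0$ per slot and a private \emph{period} $T_i$, which is a finite set of consecutive slots of that task. A user with an empty period is \emph{idle}. Users with $d_i>G$ cannot be afforded and are treated as idle throughout. The \emph{revenue} $R$ is the total value of the distinct slots covered.

The owner knows $n$. Users arrive in a uniformly random order that they cannot influence. An arriving user's task is revealed, the user bids a cost and a period, and the owner irrevocably fixes a schedule within that period and a payment. As in the post-paid scheme of~\cite{HZL}, a user who cannot complete the schedule is not paid. Utility is payment minus true cost.

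An algorithm is \emph{feasible} if it never pays more than $G$ in total and pays every user at least the declared cost of the schedule. A feasible mechanism is therefore individually rational. It is \emph{truthful} if bidding the true cost and period maximizes a user's utility for all other bids, all orders and all outcomes of the coins. Our mechanism schedules whole slots, while our lower bounds also allow fractions of slots.

It is convenient to draw $n$ independent uniform numbers from $[0,1)$, sort them, and attach them to the users in order of arrival. Each user then has an independent uniform \emph{time stamp}.

\subsection{Benchmarks, Market Size and Overlap}
All sums over slots range over the slots that some user offers. Let $c_s=\min\{d_i/\mu_i: s\in T_i\}$ be the lowest cost per unit of value for slot $s$. The \emph{supply} at price $x$ is $S(x)=\sum_{s:c_s\le x}u_s$. The optimal revenue and the revenue of the best fixed price are
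\[
\OPT=\max\Big\{u(O):\sum_{s\in O}u_sc_s\le G\Big\},\qquad
\FP=\max\Big\{u(O):u(O)\cdot\max_{s\in O}c_s\le G\Big\}.
\]
Thus $\FP$ is the most that an owner who knows the instance can earn by paying one price per unit of value, which is the form of payment used in the sampling branch of~\cite{HZL}.

Following~\cite{HZL}, let $\Lambda=\max_i\mu_i|T_i|$. For an integer $k\ge4$, an instance is \emph{$k$-large} if $0<k\Lambda\le\OPT$. Every such instance satisfies
\begin{equation}\label{eq:basic}
S(2G/\OPT)\ge\OPT/2\qquad\text{and}\qquad \OPT/4\le\FP\le\OPT.
\end{equation}
Indeed, the slots of an optimal solution with $c_s>2G/\OPT$ have total value at most $\OPT/2$. Buying greedily at the price $2G/\OPT$ then earns at least $\OPT/2-\Lambda$.

The \emph{depth} of an instance is the largest number of users offering one slot. Define the optimal loss
\[
\mathcal L(k,\Delta)=\inf_{\text{mechanisms}}\ \sup_{\text{instances}}\Big(1-\frac{\E[R]}{\FP}\Big).
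\]
The infimum is over feasible truthful online mechanisms, which may know $k$ and $\Delta$. The supremum is over $k$-large instances of depth at most $\Delta$.

\begin{theorem}\label{thm:main}
As $k\to\infty$, we have $\mathcal L(k,\infty)=\Theta(1/\log k)$. For each fixed $\Delta\ge2$, we have $\mathcal L(k,\Delta)=\Omega(k^{-1/\Delta})$. This is matched by $O((\log k/k)^{1/\Delta})$ for $\Delta\ge3$ and by $O(k^{-1/2}\log^{3/2}k)$ for $\Delta=2$, up to the logarithmic factors shown.
\end{theorem}
This follows from Theorems~\ref{thm:lower}, \ref{thm:truthful} and~\ref{thm:ratio} below.

\section{Lower Bounds for Online MCS}\label{sec:lower}
We build two random instances that call for different prices but begin with nearly the same distribution of bids.

For a distribution $\pi$ on the nonnegative integers, let $\pi^t$ be the law of $\Bin(m,t)$ when $m\sim\pi$. If $\pi$ describes how many users offer a slot, then $\pi^t$ describes how many have arrived by time $t$. A \emph{pair with gap $q>0$} consists of two distributions $\pi_0,\pi_1$ with equal means and finite variances such that $\pi_0(0)=0$ and $\pi_1(0)=q$. We write $\TV$ for total variation distance. Part~(a) of the next lemma adapts a complex-analytic construction from~\cite{PSW,PW}.

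\begin{lemma}\label{lma:pairs}
(a) For each $a\ge1$ there is a pair with gap $q\ge e^{-a}/140$ such that $\TV(\pi_0^t,\pi_1^t)\le140\,q\,e^{-a/(4t)}$ for $0<t\le1/8$.

(b) For each $\Delta\ge2$ there is a pair on $\{0,\dots,\Delta\}$ with gap $q=2^{1-\Delta}$ and $\TV(\pi_0^t,\pi_1^t)=t^\Delta$.
\end{lemma}

Fix a pair and a time $t$ such that
\begin{equation}\label{eq:cond}
kq\ge8,\qquad 0<t\le1/2,\qquad \TV(\pi_0^t,\pi_1^t)\le q/(20k).
\end{equation}
Put $\delta=q/4$ and $G=\lceil4k/q\rceil\le5k/q$. Let $n=CG$, where $C$ is a large integer depending only on the pair. For $\sigma\in\{0,1\}$, \emph{scenario $\sigma$} is the following random instance, in which every cost is $1$.
\begin{itemize}
\item A \emph{premium} task has $G$ slots of value $1+\delta$. Each slot $s$ independently draws $m_s\sim\pi_\sigma$, and $m_s$ users have the period $\{s\}$.
\item A \emph{basic} task has $2k$ slots of value $1$. Each is the period of exactly one user.
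\item The remaining $I=n-2k-\sum_sm_s$ users are idle. Names are assigned to all users uniformly at random.
\end{itemize}
Let $H$ be the number of premium slots with $m_s>0$. A draw is \emph{regular} if $I\ge n/2$ and, in scenario~1, also $(1+\delta)H+2k\le G$. We only use regular draws as instances.

In scenario~0, the price $1/(1+\delta)$ buys all $G$ premium slots, which is optimal. In a regular draw of scenario~1, the price $1$ buys every offered slot of both tasks. So every regular draw has $\FP=\OPT$. It is also $k$-large, since $\OPT\ge2k$ and $\Lambda\le5/4$.

\begin{lemma}\label{lma:coupling}
Assume~\eqref{eq:cond}. The runs of any online algorithm in the two scenarios can be coupled so that the basic users have the same time stamps in both. Moreover, there is an event $\mathcal E$ of probability at least $1/2$, independent of these time stamps, on which both draws are regular and the runs agree up to time $t$.
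\end{lemma}

\begin{theorem}\label{thm:lower}
For all sufficiently large $k$, every feasible online algorithm, possibly randomized and untruthful, has a $k$-large instance with
\[
\E[R]\le\big(1-\Omega(1/\log k)\big)\FP.
\]
For each fixed $\Delta\ge2$, it also has a $k$-large instance of depth at most $\Delta$ with $\E[R]\le(1-\Omega(k^{-1/\Delta}))\FP$. These instances have two tasks, $O(k)$ users, unit costs, periods of at most one slot, and $\FP=\OPT$.
\end{theorem}
\begin{IEEEproof}
Assume~\eqref{eq:cond} and use the coupling. Let $B$ be the number of basic users who arrive by time $t$, so $\E[B]=2kt$. Let $Y_\sigma$ be the amount of time bought from them in scenario $\sigma$.

In scenario~0 the algorithm buys at most $G$ units of time, and each basic unit displaces a premium one. Hence $\OPT-R\ge\delta Y_0$. In a regular draw of scenario~1 the optimum covers every offered slot, and a declined basic slot is never offered again. Hence $\OPT-R\ge B-Y_1\ge0$.

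On $\mathcal E$ we have $Y_0=Y_1$, so the two shortfalls add up to at least $\delta B$. Independence gives $\E[\delta B\,\one_{\mathcal E}]\ge\delta kt$. By averaging, some regular draw has $\E[\OPT-R]\ge\delta kt/2=qkt/8$. Since $\OPT\le(1+\delta)G\le25k/(4q)$, the relative loss on this instance is at least $q^2t/50$.

For large $k$, condition~\eqref{eq:cond} holds for the pair of Lemma~\ref{lma:pairs}(a) with $a=1$ and $t=1/(4\ln(2800k))$. It also holds for the pair of Lemma~\ref{lma:pairs}(b) with $t=\frac12(10k)^{-1/\Delta}$. In both cases $q$ and $C$ do not depend on $k$, and the theorem follows.
\end{IEEEproof}

These are also instances of the multiple-choice secretary problem with $G$ choices, modified so that a candidate may appear several times and counts once. Repetitions of unknown multiplicity therefore raise the $O(G^{-1/2})$ loss of~\cite{Kle} to $\Omega(1/\log G)$.

The design used in~\cite{HZL} loses more. Call a feasible algorithm \emph{one-shot} if it rejects the first $\Bin(n,t)$ users, where $t\in(0,1)$ depends only on $k$, chooses a price $x$ from their bids, and pays $xu_s$ for every slot $s$ it buys afterwards. It may use coins and may ration in any way.

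\begin{theorem}\label{thm:oneshot}
For all sufficiently large $k$, every one-shot algorithm has a $k$-large instance with $\E[R]\le(1-\Omega(\log\log k/\log k))\FP$.
\end{theorem}
\begin{IEEEproof}
The sample may be taken to be the users who arrive by time $t$. Let $a=\frac12\ln\ln k$ and $t^*=a/(4\ln(2800k))$. If $t\ge t^*$, take $k$ users with distinct single slots, unit values, unit costs and $G=k$. Rejecting the sample already loses a fraction $t$.

If $t<t^*$, Lemma~\ref{lma:pairs}(a) gives~\eqref{eq:cond} with $q\ge1/(140\sqrt{\ln k})$. On $\mathcal E$ both runs choose the same price $x$. If $x\ge1$, the revenue in scenario~0 is at most $G$, a relative loss of at least $\delta/(1+\delta)\ge q/5$. If $x<1$, no basic slot is bought in scenario~1, a relative loss of at least $2k/G\ge q/5$. So some regular draw has expected relative loss at least $q/20$, which exceeds $t^*$ for large $k$.
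\end{IEEEproof}

\section{Offline Prices for MCS}\label{sec:offline}
We next describe the prices that our mechanism would use if it knew the supply. Every slot receives an independent \emph{label} $X_s$, distributed as a random variable $X$ in $[0,1]$. At \emph{level} $\rho$, the wage for slot $s$ is $\rho u_sX_s$. We use two distributions.
\begin{itemize}
\item \emph{Narrow labels} are uniform on $[\gamma,1]$ with $\gamma=1-1/k$. Their benchmark is $\mathcal B=\FP$.
\item \emph{Wide labels} have density $\gamma/(1-\gamma x)$ on $[0,1]$ with $\gamma=1-1/e$. Their benchmark is $\mathcal B=\OPT$. This is the allocation rule of Anari, Goel and Nikzad~\cite{AGN}, written as a random price.
\end{itemize}
If every slot whose wage is acceptable to some user is bought once, the expected revenue and payment are
\[
V(\rho)=\E[S(\rho X)]\qquad\text{and}\qquad P(\rho)=\E[\rho X\,S(\rho X)].
\]
As $S$ has finitely many jumps and $X$ has no atoms, $P$ is continuous. It starts at $P(0)=0$, is strictly increasing where it is positive, and is unbounded. So for each $\beta\in(0,1]$ there is a unique level $\rho(\beta)$ with $P(\rho(\beta))=\beta G$.

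\begin{lemma}\label{lma:offline}
On a $k$-large instance, both label distributions satisfy $\rho(1)\Lambda\le8G/k$, and $V(\rho(\beta))\ge\gamma\beta\mathcal B$ for all $\beta\in(0,1]$.
\end{lemma}
Thus aiming to spend slightly less than $G$ costs only a proportional part of the guarantee. It remains to estimate $P$ online.

\section{Online Mechanisms for MCS}\label{sec:online}
\subsection{Estimating the Payment}
Fix a time $t\in(0,1)$. Let $N_s(x)$ count the users who arrive before $t$, offer $s$, and have $d_i\le x\mu_i$. For a \emph{weight function} $g$ on the nonnegative integers with $g(0)=0$, define
\begin{equation}\label{eq:est}
P_g(\rho)=\E_X\Big[\rho X\sum_su_s\,g\big(N_s(\rho X)\big)\Big].
\end{equation}
Here $\E_X$ integrates over the label distribution only, so $P_g$ is a continuous function determined by the bids seen before $t$.

We want each slot to count about once in expectation, however many users offer it. Let $\bar g(j)=\sum_{i=1}^j|g(i)-g(i-1)|$. We say that $g$ has \emph{parameters} $(b,\Gamma,M)$, with $\Gamma,M\ge1$, if
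\[
\big|\E\,g(\Bin(m,t))-1\big|\le b,\qquad \bar g(m)\le\Gamma,\qquad \E\,\bar g(\Bin(m,t))\le M
\]
for every $m$ from $1$ to the depth. The following weights are those of Orlitsky, Suresh and Wu~\cite{OSW} and of Good and Toulmin~\cite{GT}, respectively.

\begin{lemma}\label{lma:weights}
(a) Let $\xi$ be Poisson with mean $\frac t4\ln k$. For any depth, $g(j)=1-(1-1/t)^j\Pr[\xi\ge j]$ has parameters $(k^{-t/8},2k^{1/4},2k^{1/4})$.

(b) For depth at most $\Delta$, $g(j)=1-(1-1/t)^j$ has parameters $(0,\Delta t^{-\Delta},\Delta2^\Delta)$.
\end{lemma}

For either choice, put $\eta=10\sqrt{\Gamma M\ln k/k}$ and $\epsilon(t)=b+7\eta$. Since the level will be chosen from the data, the estimate must be accurate at all relevant levels at once.

\begin{lemma}\label{lma:uniform}
Suppose that the instance is $k$-large, $g$ has parameters $(b,\Gamma,M)$, and $\eta\le1$. With probability at least $1-8k^{-3}$,
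\[
|P_g(\rho)-P(\rho)|<\epsilon(t)\,G\qquad\text{for all }0\le\rho\le\rho(1).
\]
\end{lemma}

\subsection{The Mechanism}
Algorithm~\ref{alg:online} divides time into phases $[j/k,(j+1)/k)$ for $0\le j<k$. Set $\epsilon_0=1$ and $\epsilon_j=\epsilon(j/k)$ for $j\ge1$. Phase $j$ is \emph{active} if $\epsilon_j<1/3$. An active phase aims below the budget by twice its error bound (line~\ref{ln:level}). The level changes between phases, but each slot keeps its label.

\begin{algorithm}[htb]
Draw the time stamps and the labels $X_s$; set $G'\leftarrow G$\;
\For{$j\leftarrow0$ \KwTo $k-1$}{
  If phase $j$ is active, form $P_g$ at time $j/k$ and let $\rho_j$ be the smallest solution of $P_g(\rho)=(1-2\epsilon_j)G$\label{ln:level}\;
  \eIf{phase $j$ is not active or there is no solution}{
    Record the bids of this phase and hire nobody\;
  }{
    \ForEach{user $A_i$ arriving in this phase}{
      $F_i\leftarrow$ the uncovered slots $s\in T_i$ with $\rho_j\mu_iX_s\ge d_i$\;
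      $y_i\leftarrow$ the $\min\{|F_i|,\lfloor G'/(\rho_j\mu_i)\rfloor\}$ slots of $F_i$ with the largest labels\label{ln:cap}\;
      Schedule $A_i$ for $y_i$ with payment $p_i=\sum_{s\in y_i}\rho_j\mu_iX_s$; set $G'\leftarrow G'-p_i$\;
    }
  }
}
\caption{An Online Mechanism with Repeated Pricing}\label{alg:online}
\end{algorithm}

\begin{theorem}\label{thm:truthful}
Algorithm~\ref{alg:online} is feasible and truthful in costs and periods on all instances, whatever their size or depth.
\end{theorem}
\begin{IEEEproof}
Every wage paid lies between $d_i$ and $\rho_j\mu_i$, and line~\ref{ln:cap} ensures $p_i\le G'$. This gives feasibility.

Fix the coins, the order and the other bids. The wages, the uncovered slots and the cap $\lfloor G'/(\rho_j\mu_i)\rfloor$ do not depend on the bid of $A_i$. A schedule that leaves the true period gives utility at most zero. Any other schedule is a set of uncovered slots of the true period that respects the cap, and its utility is the sum of wage minus true cost over these slots. The true bid selects a set that maximizes this sum.
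\end{IEEEproof}

\begin{theorem}\label{thm:ratio}
On $k$-large instances, Algorithm~\ref{alg:online} earns $\E[R]\ge(1-\zeta)\FP$ with narrow labels and $\E[R]\ge(1-1/e-\zeta)\OPT$ with wide labels, where, as $k\to\infty$:

(a) $\zeta=(24+o(1))/\ln k$ with the weights of Lemma~\ref{lma:weights}(a), for any depth;

(b) $\zeta=O((\log k/k)^{1/\Delta})$ for fixed $\Delta\ge3$ and $\zeta=O(k^{-1/2}\log^{3/2}k)$ for $\Delta=2$, with the weights of Lemma~\ref{lma:weights}(b) and depth at most $\Delta$.
\end{theorem}
\begin{IEEEproof}
Put $\eta_0=10\sqrt{\ln k/k}$, and let $k$ be large enough that $7\eta_0<1/3$. Then $\epsilon_j\ge7\eta_0$ for all $j$. Let
\[
\bar\rho=\rho(1-7\eta_0),\qquad W=\sum_s\bar\rho\,u_sX_s\,\one\{c_s\le\bar\rho X_s\}.
\]
The terms of $W$ are independent and at most $8G/k$ by Lemma~\ref{lma:offline}, and $\E[W]=(1-7\eta_0)G$. Let $\mathcal G$ be the event that $W\le(1-6\eta_0)G$ and that the conclusion of Lemma~\ref{lma:uniform} holds in every active phase. Bernstein's inequality~\eqref{eq:bernstein} and a union bound give $\Pr[\mathcal G^c]\le2k^{-4}+8k^{-2}\le9k^{-2}$.

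\emph{The levels.} Assume $\mathcal G$ and consider an active phase $j$. The estimate $P_g$ is below $(1-2\epsilon_j)G$ at all levels up to $\rho(1-3\epsilon_j)$, and it is above this value at $\rho(1-\epsilon_j)$. By continuity, $\rho_j$ exists and
\begin{equation}\label{eq:levels}
\rho(1-3\epsilon_j)\le\rho_j\le\rho(1-\epsilon_j)\le\bar\rho.
\end{equation}

\emph{The budget.} Each slot is paid for at most once and keeps its label. By~\eqref{eq:levels}, the total payment is therefore at most $W$. On $\mathcal G$ we thus always have
\[
G'\ge6\eta_0G\ge8G/k\ge\rho_j\mu_i|T_i|,
\]
so the cap in line~\ref{ln:cap} never removes a slot.

\emph{The revenue.} For each slot $s$, fix a cheapest user offering it, and let $j(s)$ be that user's phase. Let $Q$ be the total value of the slots for which $j(s)$ is active and $c_s\le\rho(1-3\epsilon_{j(s)})X_s$. On $\mathcal G$, each such slot is either already covered or assigned when that user arrives. Hence $R\ge Q$ on $\mathcal G$. Since $j(s)$ is uniform and independent of $X_s$, Lemma~\ref{lma:offline} gives
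\[
\E[Q]=\frac1k\sum_{j\text{ active}}V\big(\rho(1-3\epsilon_j)\big)\ge\gamma(1-\bar\epsilon)\mathcal B,
\qquad\text{where }\ \bar\epsilon=\frac1k\sum_{j=0}^{k-1}\min\{1,3\epsilon_j\}.
\]

To bound the contribution of $\mathcal G^c$, note that $Q\le\bar Q=\sum_su_s\one\{c_s\le\rho(1)X_s\}$. The probabilities of these indicators form a fractional knapsack solution of cost at most $P(\rho(1))=G$. So $\E[\bar Q]\le\OPT+\Lambda\le2\OPT$. Independence gives $\E[\bar Q^2]\le(\E\bar Q)^2+\Lambda\E\bar Q\le6\OPT^2$. By Cauchy--Schwarz and~\eqref{eq:basic},
\[
\E[Q\,\one_{\mathcal G^c}]\le8\OPT/k\le32\mathcal B/k.
\]
It follows that $\E[R]\ge(\gamma-\bar\epsilon-32/k)\mathcal B$, and we may take $\zeta=\bar\epsilon+33/k$.

\emph{The average error.} Since $\epsilon(t)$ is nonincreasing, $\bar\epsilon\le1/k+\int_0^1\min\{1,3\epsilon(t)\}\,dt$. In case~(a) the integral is at most
\[
3\int_0^\infty k^{-t/8}\,dt+420k^{-1/4}\sqrt{\ln k}=\frac{24+o(1)}{\ln k}.
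\]
In case~(b), $3\epsilon(t)=(t_0/t)^{\Delta/2}$ with $t_0=2(210^2\Delta^2\ln k/k)^{1/\Delta}$, which is below $1$ for large $k$. The integral is then at most $3t_0$ if $\Delta\ge3$, and equals $t_0(1+\ln(1/t_0))$ if $\Delta=2$.
\end{IEEEproof}

Anari, Goel and Nikzad~\cite[Sec.~6]{AGN} prove that no truthful budget-feasible mechanism, even offline and randomized, guarantees more than $1-1/e$ of the optimum in large markets with additive values and one item per seller. That setting is MCS with disjoint single-slot periods. So $1-1/e$ is the optimal limiting ratio against $\OPT$ for online MCS. Theorem~\ref{thm:lower} shows that our error term has the right order against $\FP$; it does not show this for the guarantee against $\OPT$.

\section{Related Work}\label{sec:rw}
Budget-feasible mechanisms were introduced by Singer~\cite{Sin}. For sellers with many units, Chan and Chen~\cite{CC} prove a logarithmic lower bound caused by one dominant seller, which $k$-largeness excludes. Neogi, Pashkovich and Swamy~\cite{NPS} give offline constant approximations for multidimensional sellers against a benchmark that discounts such a seller. Online mechanisms for submodular values achieve constant competitive ratios~\cite{AKS,CFPT}, whereas we study a loss that tends to zero. Learning a fixed price under a budget is studied in~\cite{BKS,SK}. To our knowledge, the effect of overlap on the optimal rate had not been determined.

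For random-order selection, Kleinberg~\cite{Kle} obtains the loss $O(k^{-1/2})$, and similar rates hold for packing linear programs~\cite{AWY,KRTV}. Our repeated pricing with a shrinking safety margin follows Agrawal, Wang and Ye~\cite{AWY}. Those near-optimal guarantees need every capacity to be large, while each slot in MCS has capacity one. In the returning secretary problems of~\cite{Var,HW}, all candidates appear the same known number of times. Our lower bound comes from unequal and unknown multiplicities.

Our statistical tools come from the estimation of unseen species and distinct elements. The difficulty of counting distinct elements from a small sample is established in~\cite{RRSS,VV}. Orlitsky, Suresh and Wu~\cite{OSW} show that a sample can be extrapolated by a logarithmic factor and no further, and Polyanskiy and Wu~\cite{PW} determine the error exponents. Lemmas~\ref{lma:pairs} and~\ref{lma:weights} are versions of these known ideas, proved here in the form we need. Our contribution is to turn the statistical obstacle into an unavoidable loss of revenue, and to match that loss with a truthful mechanism that never exceeds its budget.

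\section{Conclusion}\label{sec:con}
In $k$-large random-order MCS, the optimal loss against the best fixed price is $\Theta(1/\log k)$. The lower bound holds with known costs and honest users, and the upper bound holds with private costs and private periods, so incentives do not change the order. One-shot pricing cannot attain it. For fixed depth $\Delta\ge2$, the loss decays polynomially with exponent $1/\Delta$. These results are asymptotic, and our constants are far apart. The leading constant and the optimal rate of convergence to $1-1/e$ against $\OPT$ are not determined here.

\appendix
\begin{IEEEproof}[\textbf{Proof of Lemma}~\ref{lma:pairs}]
For a power series $f(z)=\sum_jf_jz^j$, write $\|f\|=\sum_j|f_j|$. Suppose that $D(z)=\sum_j\nu_jz^j$ has real coefficients and satisfies
\begin{equation}\label{eq:D}
\sum_jj^2|\nu_j|<\infty,\qquad D(0)=1,\qquad D(1)=D'(1)=0.
\end{equation}
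Set $q=2/\|D\|$, $\pi_1(j)=q\max\{\nu_j,0\}$ and $\pi_0(j)=q\max\{-\nu_j,0\}$. By~\eqref{eq:D}, these form a pair with gap $q$. The generating function of $\Bin(m,t)$ is $(1-t+tw)^m$. So with $D_t(w)=D(1-t+tw)$,
\[
\TV(\pi_0^t,\pi_1^t)=q\|D_t\|/2.
\]
For~(b), take $D(z)=(1-z)^\Delta$. Then $\|D\|=2^\Delta$ and $\|D_t\|=(2t)^\Delta$.

For~(a), take
\[
D(z)=(1-z)^6\exp\Big(a-\frac a{1-z}\Big),\qquad |z|<1.
\]
Parseval's identity and Cauchy--Schwarz show that any $f$ analytic in the unit disc satisfies
\begin{equation}\label{eq:norm}
\|f\|\le|f(0)|+\Big(\sum_{j\ge1}j^{-2}\Big)^{1/2}\Big(\sum_{j\ge1}j^2|f_j|^2\Big)^{1/2}\le|f(0)|+1.3\sup_{|w|<1}|f'(w)|.
\end{equation}
Let $0<t\le1$, $|w|<1$ and $z=1-t+tw$. Then $1-z=t(1-w)$ and $\mathrm{Re}\frac1{1-w}\ge\frac12$. Hence $|1-z|\le2$, and the exponential factor has modulus at most $e^{a-a/(2t)}$. The derivative $D'(z)$ equals that factor times $-6(1-z)^5-a(1-z)^4$, which has modulus at most $208a$. Using~\eqref{eq:norm} and $a\le e^{a/2}$, we get
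\[
\|D_t\|\le(1+1.3\cdot208a)\,e^{a-a/(2t)}\le280\,e^{3a/2-a/(2t)}.
\]
At $t=1$ this gives $q\ge e^{-a}/140$. For $t\le1/8$ it gives $\|D_t\|\le280e^{-a/(4t)}$, as required.

It remains to check~\eqref{eq:D}. Each differentiation lowers the power of $1-z$ by at most two. So $D'''$ is a polynomial times the exponential factor, and is bounded in the disc. Applying~\eqref{eq:norm} to $D''$ gives $\sum_jj^2|\nu_j|<\infty$. Clearly $D(0)=1$, and both $D$ and $D'$ tend to $0$ as $z\to1$ along the real axis.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma}~\ref{lma:coupling}]
Call a user \emph{early} if it arrives by time $t$. The multiset of early bids is determined by the early basic users, the number of early users at each premium slot, and the number of early idle users. The first of these is independent of the other two.

We first show that the idle users reveal little. By unimodality of the binomial distribution and the standard bound $\max_j\Pr[\Bin(r,t)=j]\le(rt(1-t))^{-1/2}$,
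\[
\TV\big(\Bin(r,t),\Bin(r+1,t)\big)=t\max_j\Pr[\Bin(r,t)=j]\le r^{-1/2}\qquad(t\le1/2).
\]
The number $I_0=\lfloor\E I\rfloor$ is the same in both scenarios, because the pair has equal means. If $v$ bounds both variances, then $\E|I-I_0|\le\sqrt{vG}+1$. We choose $C$, depending only on the pair, so that
\[
I_0\ge n/2,\qquad\Pr[I<n/2]\le0.01,\qquad\sqrt{2/n}\;\E|I-I_0|\le0.01.
\]
The second condition follows from Markov's inequality for large $C$.

Given the premium users and their time stamps, the number of early idle users is $\Bin(I,t)$. When $I\ge n/2$, this law is within $|I-I_0|\sqrt{2/n}$ of $\Bin(I_0,t)$. So in scenario $\sigma$ the early premium and idle counts can be coupled with a sample of
\[
(\pi_\sigma^t)^{\otimes G}\otimes\Bin(I_0,t)
\]
so that, with probability at least $0.98$, they equal that sample and $I\ge n/2$. By~\eqref{eq:cond}, the two product laws are within $Gq/(20k)\le1/4$ of each other. Thus the scenarios can be coupled so that, with probability at least $0.71$, these counts agree and both draws have $I\ge n/2$.

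In scenario~1, $H\sim\Bin(G,1-q)$ and $2k\le qG/2$, so $\E[(1+\delta)H+2k]\le(1-q/4)G$. For $(1+\delta)H+2k$ to exceed $G$, we would need $H-\E H>qG/5$. By Hoeffding's inequality, this has probability at most $e^{-2q^2G/25}\le e^{-2}<0.14$.

Let $\mathcal E$ be the event that the counts agree and both draws are regular. It has probability at least $1/2$. Draw the basic time stamps independently and use them in both scenarios. On $\mathcal E$, give corresponding early users the same time stamps and names, and give the algorithm the same coins. The runs then agree up to time $t$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma}~\ref{lma:offline}]
Both distributions have $\Pr[X\ge1/2]\ge1/2$. By~\eqref{eq:basic},
\[
P\Big(\frac{8G}{\OPT}\Big)\ge\frac12\cdot\frac{4G}{\OPT}\cdot\frac{\OPT}2=G.
\]
Hence $\rho(1)\le8G/\OPT$ and $\rho(1)\Lambda\le8G/k$. Now let $\rho=\rho(\beta)$.

For narrow labels, choose a price $x$ with $S(x)\ge\FP$ and $x\cdot\FP\le G$. If $\gamma\rho\ge x$, then $V(\rho)\ge\FP$. Otherwise,
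\[
V(\rho)\ge P(\rho)/\rho=\beta G/\rho\ge\gamma\beta G/x\ge\gamma\beta\,\FP.
\]

For wide labels, the density gives $\E[(1-\gamma X)\one\{X\ge z\}]=\gamma\max\{1-z,0\}$ for all $z\ge0$. Put $z=c_s/\rho$, multiply by $u_s$ and sum over slots:
\[
V(\rho)-\frac{\gamma P(\rho)}\rho=\gamma\sum_su_s\max\Big\{1-\frac{c_s}\rho,0\Big\}\ge\gamma\beta\Big(\OPT-\frac G\rho\Big).
\]
The inequality multiplies a nonnegative sum by $\beta\le1$ and restricts it to an optimal set of slots. Substituting $P(\rho)=\beta G$ finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma}~\ref{lma:weights}]
(a) Put $r=\frac t4\ln k$ and $h=1-g$. For $m\ge1$ we have $\sum_{j=0}^\ell(-1)^j\binom mj=(-1)^\ell\binom{m-1}\ell$. Therefore
\begin{align*}
\E\,h(\Bin(m,t))&=(1-t)^m\sum_j(-1)^j\binom mj\Pr[\xi\ge j]\\
&=(1-t)^me^{-r}\sum_\ell\binom{m-1}\ell\frac{(-r)^\ell}{\ell!}.
\end{align*}
The last sum is the Laguerre polynomial $L_{m-1}(r)$, which satisfies $|L_{m-1}(r)|\le e^{r/2}$ for $r\ge0$~\cite[22.14.12]{AS}. So the bias is at most $e^{-r/2}=k^{-t/8}$. Also $\Pr[\xi\ge j]\le\E\binom\xi j=r^j/j!$, so $|h(j)|\le(r/t)^j/j!$. Hence $\bar g\le2\sum_j|h(j)|\le2e^{r/t}=2k^{1/4}$.

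(b) For $m\ge1$, $\E(1-1/t)^{\Bin(m,t)}=(1-t+t-1)^m=0$, so there is no bias. We have $|g(i)-g(i-1)|\le t^{-i}$, and thus $\bar g(j)\le\Delta t^{-j}$ for $j\le\Delta$. Finally, $\E\,t^{-\Bin(m,t)}=(2-t)^m\le2^\Delta$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma}~\ref{lma:uniform}]
We use the following consequence of Bernstein's inequality. If $Z$ is a sum of independent variables in $[0,\alpha]$ and $\E Z\le\mu$, then
\begin{equation}\label{eq:bernstein}
\Pr\big[|Z-\E Z|\ge x\big]\le2\exp\big(-x^2/(3\alpha\mu)\big)\qquad\text{for }0<x\le\mu.
\end{equation}
Write $g=g^+-g^-$ with $g^\pm=(\bar g\pm g)/2$. Both parts are nondecreasing and lie between $0$ and $\bar g$. Let $\phi$ be either part, and define $P_\phi$ by~\eqref{eq:est}.

First fix $\rho\le\rho(1)$. For each task with an offered slot, cut its time axis into consecutive blocks as long as the longest period for that task. A block has value at most $\Lambda$, so by Lemma~\ref{lma:offline} it contributes at most $\Gamma\rho\Lambda\le8\Gamma G/k$ to $P_\phi(\rho)$. A period meets at most two blocks, and they are adjacent. So the odd-numbered blocks of all tasks depend on disjoint sets of users and contribute independently. The same holds for the even-numbered blocks.

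Each $N_s(x)$ has law $\Bin(m,t)$, where $m$ is at most the depth and $m\ge1$ exactly when $c_s\le x$. Hence $\E P_\phi(\rho)\le MP(\rho)\le MG$. Apply~\eqref{eq:bernstein} to each parity class with $\alpha=8\Gamma G/k$, $\mu=MG$ and $x=\eta G$. This gives
\[
\Pr\big[|P_\phi(\rho)-\E P_\phi(\rho)|\ge2\eta G\big]\le4\exp\Big(-\frac{\eta^2k}{24\Gamma M}\Big)\le4k^{-4}.
\]

The function $\E P_\phi$ is continuous and nondecreasing, and rises from $0$ to at most $MG$ on $[0,\rho(1)]$. Split this range into at most $\lceil M/\eta\rceil$ intervals, on each of which it rises by at most $\eta G$. Since $\eta\le1$ implies $M\le k$, we have $M/\eta\le\sqrt{Mk}/10\le k$, so there are at most $k$ intervals. With probability at least $1-4k^{-3}$, the deviation is below $2\eta G$ at all their endpoints. As $P_\phi$ is nondecreasing, the deviation is then at most $3\eta G$ on the whole range.

Applying this to $g^+$ and $g^-$ gives $|P_g-\E P_g|\le6\eta G$ on $[0,\rho(1)]$ with probability at least $1-8k^{-3}$. On the same range, $|\E P_g-P|\le bP\le bG$. The total error is at most $(b+6\eta)G<\epsilon(t)G$.
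\end{IEEEproof}

\end{document}
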